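\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,noline]{algorithm2e}

\def\opt{\mathsf{OPT}}
\def\SMK{\mathsf{SMK}}
\def\Sieve{\mathsf{Sieve}}
\def\Round{\mathsf{Round}}
\def\Dense{\mathsf{DenseMax}}
\def\Core{\mathsf{CoreMax}}
\def\Relax{\mathsf{RelaxMax}}
\def\E{\mathbb E}
\def\one{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Parallel Algorithms Below the Oracle Barrier for Non-Monotone Coverage-Type Maximization under Knapsack Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No algorithm with polynomially many value queries approximates non-monotone submodular maximization under a knapsack constraint within a factor of $2.125$. This work shows that the barrier fails for non-negative \emph{coverage-type} objectives, which are sums of a weighted coverage function and an arbitrary affine function. The class contains Revenue Maximization, Image Summarization and Maximum Weighted Cut. We use only the value oracle and place no bound on the size of the covered universe. We give two randomized algorithms with $O(\log n)$ adaptive complexity and polynomial query complexity. The first has factor $2.11$ and runs in polynomial time. The second has factor $2+\epsilon$ for every fixed $\epsilon>0$, but its computation is exponential in the largest size of a feasible set. The key idea is to read the weights of small hyperedges exactly from a few queries, and to arrange by sampling that large hyperedges need not be known individually.
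\end{abstract}

\section{Introduction}
Submodular Maximization under a Knapsack constraint ($\SMK$) models budgeted selection in marketing, summarization and graph partitioning. An instance consists of a ground set $V$ of size $n$, positive costs $c(e)$, a budget $B$, and a value oracle for a non-negative submodular function $f$. The goal is to maximize $f(S)$ subject to $c(S)\le B$. A parallel algorithm is measured by its approximation factor and by its \emph{adaptive complexity}, the number of rounds of queries \cite{BS18}.

With $O(\log n)$ rounds, the factor went from $9.465+\epsilon$ \cite{Ama21} to $8+\epsilon$ \cite{Cui23}, and then to $7+\epsilon$ in the work of Tran, Pham, Ha and Pham \cite{Tran24}. That work was motivated by the distance to sequential algorithms, whose factor is now below $2.155$ \cite{AD26}. Little more is possible for general functions. Aggarwal and Lu \cite[Corollary 8.6]{AL26} prove that polynomially many queries cannot guarantee more than a fraction $\beta_*\approx0.47044$ of the optimum, even with unit costs. This rules out the factor $2.125$.

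The three applications used in \cite{Tran24} have more structure than submodularity. Each is a coverage function plus a modular function whose weights may be negative (Section~\ref{sec:app}). For Revenue Maximization the covered universe can be exponentially large. This class looks no easier than the general one, because the classical oracle lower bounds start from cut and directed hypergraph cut functions \cite{FMV11,OV11}, which belong to it. Those proofs perturb the function, however, and the result need not stay in the class. So we ask: \textit{does the oracle barrier hold for coverage-type objectives, or can it be passed in $O(\log n)$ rounds?}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Reference & Objective & Factor & Rounds & Time\\
\midrule
\cite{Cui23} & submodular & $8+\epsilon$ & $O(\log n)$ & poly\\
\cite{Tran24} & submodular & $7+\epsilon$ & $O(\log n)$ & poly\\
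\cite{ENV19} & submodular & $e+\epsilon$ & $O(\log^2 n)$ & poly\\
\cite{AD26} & submodular & $2.155$ & poly & poly\\
\cite{AL26} (lower bound) & submodular & $>2.125$ & any & any\\
\midrule
$\Relax$ (Theorem~\ref{thm:relax}) & coverage-type & $2.11$ & $O(\log n)$ & poly\\
$\Core$ (Theorem~\ref{thm:core}) & coverage-type & $2+\epsilon$ & $O(\log n)$ & $2^{O(k)}\,$poly\\
\bottomrule
\end{tabular}
\caption{Results for non-negative $\SMK$ with polynomially many value queries and fixed $\epsilon$. Here $k$ is the largest size of a feasible set.}
\label{tab:1}
\end{table}

\paragraph{Our contributions.}
We pass the barrier for every non-negative coverage-type function given by a value oracle (Table~\ref{tab:1}). All guarantees hold in expectation, and all algorithms make polynomially many queries.
\begin{itemize}
\item $\Relax$ has factor $2.11$ for $\SMK$, in $O(\log n)$ rounds and polynomial time.
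\item $\Core$ has factor $2+\epsilon$ for $\SMK$, in $O(\log n)$ rounds and time $2^{O(k)}\mathrm{poly}(n)$. For general functions, $2$ is the best factor even without a constraint \cite{FMV11}.
\item $\Dense$ has factor $1+\epsilon$ in \emph{one} round and exponential time, when there is no constraint or the constraint is $|S|\le k$ with $k=\Omega(n)$.
\end{itemize}
In particular, the symmetry-gap method \cite{Von13} cannot be made to preserve this class. The results are theoretical: the polynomials have large degree, and we do not claim that $2.11$ or $2$ is optimal.

\paragraph{New technical approach.}
Regard each point of the universe as a hyperedge, namely the set of elements that cover it. For any set $U$, the total weight of the hyperedges that meet $U$ in a given small set can be computed exactly from a few queries. We use this in two ways.

First, if $U$ costs $O(B)$, a cheap random subset of $U$ hits almost every large hyperedge. The small hyperedges then suffice to optimize over $U$. A density threshold finds such a set $U$ that retains half of the optimum.

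Second, the class has a concave relaxation that is defined through the hidden hyperedges. We show that the value oracle suffices to maximize it. At a fractional point we draw a random multiset and separate the hyperedges by how many sampled elements they contain. Those with few are small on the sample, so their weights can be read. This yields an almost tight affine upper bound. A coordinatewise map then rounds the relaxation within the factor $2.1091$.

\section{Related Works}
\paragraph{General functions.}
The sequential guarantee rose from $0.401$ \cite{BF24} to $4/9$ \cite{AL26} and $2\sqrt3-3$ \cite{AD26}. On the negative side, the bound $0.478$ for matroids \cite{OV11} was strengthened in \cite{FK26,AL26}. The optimal threshold for down-closed convex constraints is characterized in \cite{Thr27}. These results concern the whole class of submodular functions.

\paragraph{Coverage functions.}
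Chakrabarty and Huang \cite{CH12} describe coverage functions by a M\"obius transform, and reconstruct them with a number of queries proportional to $n$ times the size of the universe. Lemma~\ref{lem:trace} is a local form of that transform. Our query bounds do not depend on the universe. The concave relaxation of coverage is classical \cite{AS04}. Karimi et al.\ \cite{KLHK17} maximize it from samples of the underlying coverage structure, which a value oracle does not supply. Du \cite{Du26} studies concave relaxations and downward rounding for DR-submodular polynomials.

\paragraph{Borrowed tools.}
The treatment of expensive elements follows Kulik, Shachnai and Tamir \cite{KST13}. Our density threshold is a version of the continuous threshold methods of \cite{CQ19,EN19}. The computation in Lemma~\ref{lem:core} is adapted from the streaming algorithm of Alaluf et al.\ \cite{AEFNS20}, which reaches factor $2+\epsilon$ under a cardinality constraint with exponentially many queries at the end. Combining affine upper bounds and a coordinatewise map with online linear optimization is the scheme of \cite{PA24,AL26,AD26}. The affine bound and the map used here are specific to our class.

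\section{Preliminaries}
We write $f(e|S)=f(S\cup e)-f(S)$, $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. An optimal solution is $O$ and its value is $\opt$. The best value of a feasible subset of $U$ is $\opt(U)$. We allow $f(\emptyset)>0$. An algorithm has factor $\rho$ if it always returns a feasible set $S$ and $\E[f(S)]\ge\opt/\rho$. Running times count arithmetic operations on reals. Throughout, $0<\epsilon\le1/100$ is a constant.

For $x\in[0,1]^V$, the set $R(x)$ contains each $e$ independently with probability $x_e$. Let $F(x)=\E[f(R(x))]$, $c(x)=\sum_ec(e)x_e$, $x(A)=\sum_{e\in A}x_e$ and $(x\oplus y)_e=x_e+y_e-x_ey_e$. For submodular $f$, the derivative $\partial_eF(x)=\E[f(e|R(x)\setminus e)]$ is non-increasing in $x$, and $F$ is concave along non-negative directions. Hence $F(\theta x)\ge\theta F(x)$ for $\theta\in[0,1]$ when $f\ge0$.

\begin{definition}
A function $f:2^V\to\mathbb R$ is \emph{coverage-type} if
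\begin{equation}\label{eq:def}
f(S)=a_0+\sum_{e\in S}a_e-\sum_{E\subseteq V,\ |E|\ge2}w_E\,(|S\cap E|-1)_+
\end{equation}
for real numbers $a_0,a_e$ and weights $w_E\ge0$. We call the sets $E$ hyperedges.
\end{definition}

Since $-(|S\cap E|-1)_+=\one[S\cap E\ne\emptyset]-|S\cap E|$, these are exactly the sums of a weighted coverage function and an affine function. They are submodular. The class is closed under non-negative combinations, restriction, and the map $f\mapsto f(\,\cdot\cup P)$. From now on, $f$ is non-negative and coverage-type. Proofs missing from this section are in the Appendix.

\paragraph{Arcs.}
An \emph{arc} is a pair $(T,v)$. Here $T$ is a non-empty subset of $V$ or the symbol $\top$, and $v$ is an element outside $T$ or the symbol $\bot$. By convention, every set hits $\top$, no set contains $\bot$, and $x_\bot=0$. Let $\phi_{T,v}(S)=1$ if $S$ hits $T$ and $v\notin S$, and let it be $0$ otherwise. The function $\phi_{\top,v}$ is affine. For $T\subseteq V$, with $T\cup\bot=T$, we have
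\begin{equation}\label{eq:arc}
\phi_{T,v}(S)=|S\cap T|-(|S\cap(T\cup v)|-1)_+ .
\end{equation}

\begin{lemma}\label{lem:arcs}
There are weights $\omega_{T,v}\ge0$ with $f=\sum\omega_{T,v}\phi_{T,v}$.
\end{lemma}

We fix one such decomposition for the analysis. The algorithms never see it. Let
$F^+(x)=\sum\omega_{T,v}\Pr[R(x)\text{ hits }T]$. This is the multilinear extension of a non-negative monotone submodular function.

\begin{lemma}\label{lem:facts}
For all $x,y\in[0,1]^V$:
\begin{itemize}
\item[a)] $(1-\|x\|_\infty)F^+(x)\le F(x)\le F^+(x)$ and $F(x\oplus y)\ge(1-\|x\|_\infty)F(y)$.
\item[b)] $(\partial_eF(x))_+\le\partial_eF^+(x)$ for every $e$, and $\sum_ex_e\partial_eF^+(x)\le F^+(x)$.
\item[c)] $\sum_e(\partial_eF(x))_-\le F^+(x)$.
\end{itemize}
\end{lemma}

\paragraph{Traces.}
For $A\subseteq U\subseteq V$ with $|A|\ge2$, let $W_U(A)=\sum_{E:\,E\cap U=A}w_E$.

\begin{lemma}\label{lem:trace}
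For $D\subseteq U$,
\begin{equation}\label{eq:top}
f(U\setminus D)=f(U)-\sum_{e\in D}f(e|U\setminus e)-\sum_{A\subseteq D,\ |A|\ge2}W_U(A).
\end{equation}
Consequently $W_U(A)=-\sum_{D\subseteq A}(-1)^{|A\setminus D|}f(U\setminus D)$.
\end{lemma}
\begin{proof}
Both sides of \eqref{eq:top} are linear in the coefficients of \eqref{eq:def}, and they agree on the affine part. Consider a term $-(|S\cap E|-1)_+$ and let $A=E\cap U$. If $|A|\le1$, it vanishes on subsets of $U$. Otherwise both sides equal $1-|A|+|A\cap D|-\one[A\subseteq D]$. The second claim follows by M\"obius inversion.
\end{proof}
Thus $W_U(A)$ costs $2^{|A|}$ non-adaptive queries. The case $U=V$ shows that the representation \eqref{eq:def} is unique.

\paragraph{Light instances.}
Let $\delta=\epsilon^3/4$. An instance is \emph{light} if $c(e)\le\delta B$ for all $e$. We then scale the costs so that $B=1$. For a feasible set $P$, the \emph{residual instance} has objective $f(\,\cdot\cup P)$, budget $B_P=B-c(P)$, and ground set $\{e\notin P:c(e)\le\delta B_P\}$. It is light, or its ground set is empty.

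\begin{lemma}\label{lem:light}
For some feasible $P$ with $|P|\le\lceil1/(\epsilon\delta)\rceil$, the residual instance has optimum at least $(1-\epsilon)\opt$.
\end{lemma}

On a light instance, $\Round(z)$ draws $R\big((1-\epsilon)z/\max\{1,c(z)\}\big)$. It returns this set if it is feasible, and $\emptyset$ otherwise. It makes no query.

\begin{lemma}\label{lem:round}
On a light instance, $\E[f(\Round(z))]\ge(1-\epsilon)^2F(z)/\max\{1,c(z)\}$ for every $z\in[0,1]^V$. Moreover,
\begin{equation}\label{eq:plus}
F^+(z)\le5\max\{1,c(z)\}\,\opt .
\end{equation}
\end{lemma}

\paragraph{Normalization and estimates.}
A light instance is \emph{normalized} if $1-\epsilon\le\opt\le1$. Let $\mu$ be the largest value of a set of size at most one. Then $\mu\le\opt$, and every value of $f$ is at most $n\mu$. If $\mu>0$, one of $O(\epsilon^{-1}\log n)$ scalings of $f$ therefore makes a light instance normalized.

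On a normalized instance all values and marginals lie in $[-n,n]$. Each quantity that we estimate is the mean of a random variable in this range, and each sample takes polynomially many non-adaptive queries. By Hoeffding's inequality, polynomially many parallel samples make all estimates accurate to within $\epsilon/n$, with probability at least $1-\epsilon$. We mark estimates with a hat. The lemmas below assume that this event holds.

To solve a general instance, we run an algorithm in parallel for all sets $P$ of the size in Lemma~\ref{lem:light} and all scalings. We add $P$ to each output and return the best set, with the sets $P$ themselves among the candidates. This adds two rounds and a polynomial factor in queries and time. A guarantee $\E[f(S)]\ge\gamma$ on normalized instances with accurate estimates becomes
\begin{equation}\label{eq:wrap}
\E[f(S)]\ge(1-\epsilon)^2\gamma\,\opt
\end{equation}
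in general. Feasibility and the resource bounds will hold for every scaling.

\paragraph{Density threshold.}
The routine $\Sieve(\tau,b)$ raises the coordinates of elements whose density is at least $\tau$, until the cost $b$ is spent or the remaining elements are cheap in total. Its pseudocode is in Appendix~\ref{app:sieve}.

\begin{lemma}\label{lem:sieve}
Let the instance be normalized, $\tau>0$ and $0<b\le1$. In $O(\epsilon^{-1}\log n)$ rounds and polynomial time, $\Sieve(\tau,b)$ returns a vector $x$ and a set $Z$ such that:
\begin{itemize}
\item[a)] $\|x\|_\infty\le2\epsilon$, $c(x)\le b+\epsilon$ and $F(x)\ge(1-4\epsilon)\tau c(x)-\epsilon$;
\item[b)] $\partial_eF(x)\le\tau c(e)+\epsilon/n$ for every $e\notin Z$;
\item[c)] $c(x)\ge b$ or $c(Z)\le1/\epsilon$.
\end{itemize}
\end{lemma}

\section{Proposed Algorithms}

\subsection{One Round on a Set of Small Total Cost}
$\Dense$ (Algorithm~\ref{alg:dense}) optimizes over a set $U$ with $c(U)\le L$. It truncates \eqref{eq:top}, which amounts to treating every large trace as already hit. It maximizes the truncated function, and then adds a sparse sample of $U$ that does hit most large traces.

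\begin{algorithm}[h]
\KwIn{A light instance, $L\ge1$, and $U\subseteq V$ with $c(U)\le L$}
$d\leftarrow\lceil(L/\epsilon)\ln(5L/\epsilon)\rceil$\;
Query $f(U\setminus D)$ for all $D\subseteq U$ with $|D|\le d$\;
Define $\tilde f$ on $2^U$ by \eqref{eq:top}, keeping only the terms with $|A|\le d$\;
$\tilde S\leftarrow$ a feasible subset of $U$ that maximizes $\tilde f$\;
\Return $\Round(\one_{\tilde S}\oplus(\epsilon/L)\one_U)$\;
\caption{$\Dense(U,L)$}
\label{alg:dense}
\end{algorithm}

\begin{lemma}\label{lem:dense}
$\Dense$ uses one round, $n^{O(d)}$ queries and time $2^{|U|}n^{O(d)}$. Its output satisfies $\E[f(S)]\ge\opt(U)-5\epsilon\,\opt$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:trace}, the queries determine $\tilde f$, and
\[
\tilde f(S)=f(S)+\sum_{A\subseteq U,\ |A|>d}W_U(A)\,\one[S\cap A=\emptyset].
\]
So $\tilde f\ge f\ge0$. Each added term turns $-W_U(A)(|S\cap A|-1)_+$ into the affine function $W_U(A)(1-|S\cap A|)$. Hence $\tilde f$ is coverage-type.

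By \eqref{eq:arc} and uniqueness, $w_E$ is the total weight of the arcs with $T\subseteq V$ and $T\cup v=E$. If $|E\cap U|\ge2$, then $U$ hits $T$ for each of these arcs. Thus \eqref{eq:plus} gives $\sum_{|A|\ge2}W_U(A)\le F^+(\one_U)\le5L\,\opt$.

Let $z=\one_{\tilde S}\oplus(\epsilon/L)\one_U$. The set $R(z)$ misses a given $A$ with $|A|>d$ with probability at most $(1-\epsilon/L)^d\le\epsilon/(5L)$. Applying Lemma~\ref{lem:facts}a to $\tilde f$, we get
\[
F(z)\ge\E[\tilde f(R(z))]-\epsilon\,\opt\ge(1-\epsilon)\tilde f(\tilde S)-\epsilon\,\opt\ge(1-\epsilon)\opt(U)-\epsilon\,\opt .
\]
Since $c(z)\le1+\epsilon$, Lemma~\ref{lem:round} gives $\E[f(S)]\ge(1-\epsilon)^3F(z)$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:dense}
Fix $L\ge1$ and $\epsilon$. For non-negative coverage-type functions under the constraint $|S|\le k$ with $k\ge n/L$, one round of polynomially many queries and time $2^n\mathrm{poly}(n)$ suffice to obtain $\E[f(S)]\ge(1-5\epsilon)\opt$. This includes unconstrained maximization.
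\end{theorem}
\begin{proof}
If $k<1/\delta$, query all feasible sets. Otherwise the instance is light, and we run $\Dense(V,L)$.
\end{proof}
The time cannot be made polynomial for all $\epsilon$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$, because the class contains Max-Cut \cite{Has01}.

\subsection{Factor $2+\epsilon$ with Polynomially Many Queries}
$\Core$ (Algorithm~\ref{alg:core}) uses one density threshold to find a set of cost $O(1/\epsilon)$, and passes it to $\Dense$.

\begin{algorithm}[h]
\KwIn{A normalized instance}
$(x,Z)\leftarrow\Sieve(1/2,1)$\;
\lIf{$c(x)\ge1$}{$Z\leftarrow\emptyset$}
$U\leftarrow Z\cup R(x)$\;
\lIf{$c(U)>3/\epsilon$}{\Return $\emptyset$}
\Return $\Dense(U,3/\epsilon)$\;
\caption{$\Core$}
\label{alg:core}
\end{algorithm}

\begin{lemma}\label{lem:core}
The set $U$ satisfies $\E[\opt(U)]\ge1/2-6\epsilon$.
\end{lemma}
\begin{proof}
We find a vector $z$ with $z_e\le x_e$ for all $e\notin Z$, $c(z)\le1+\epsilon$ and $F(z)\ge1/2-4\epsilon$. This suffices, because $\Round(z)$ can then be coupled to lie inside $U$, and its expected value is at least $(1-\epsilon)^3F(z)$.

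\textbf{Case 1.} $c(x)\ge1$ or $F(x)\ge1/2$. By Lemma~\ref{lem:sieve}a we may take $z=x$.

\textbf{Case 2.} $c(x)<1$ and $F(x)<1/2$. Let $O_1=O\cap Z$, $O_2=O\setminus Z$ and $\beta=c(O_2)$. By submodularity and Lemma~\ref{lem:sieve}b, adding $O_2$ to any point above $x$ increases $F$ by at most $\beta/2+\epsilon$. Together with Lemma~\ref{lem:facts}a, this gives
\begin{align*}
F(x\oplus\one_{O_1})&\ge(1-2\epsilon)f(O)-\beta/2-\epsilon\ge1-\beta/2-4\epsilon,\\
(1-2\epsilon)f(O_2)&\le F(x\oplus\one_{O_2})\le(1+\beta)/2+\epsilon .
\end{align*}
Since $f(O_2)\le1$, the second line yields
$f(O_1)\ge f(O)-f(O_2)\ge(1-\beta)/2-4\epsilon$.
Take $z=(\beta x)\oplus\one_{O_1}$. Then $c(z)\le\beta+c(O_1)\le1$. Concavity along non-negative directions gives
\begin{align*}
F(z)&\ge(1-\beta)f(O_1)+\beta F(x\oplus\one_{O_1})\\
&\ge\frac{(1-\beta)^2}{2}+\beta-\frac{\beta^2}{2}-4\epsilon=\frac12-4\epsilon .\qedhere
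\end{align*}
\end{proof}

\begin{theorem}\label{thm:core}
For every fixed $\epsilon>0$, $\SMK$ with a non-negative coverage-type objective has a randomized algorithm with factor $2+\epsilon$, adaptive complexity $O(\log n)$ and polynomial query complexity. Its running time is $2^{O(k)}\mathrm{poly}(n)$, where $k$ is the largest size of a feasible set.
\end{theorem}
\begin{proof}
We have $c(Z)\le1/\epsilon$ and $c(x)\le2$. By Markov's inequality, $c(U)>3/\epsilon$ with probability at most $\epsilon$. Since $\opt(U)\le1$, Lemmas~\ref{lem:dense} and~\ref{lem:core} give $\E[f(S)]\ge1/2-12\epsilon$ on a normalized instance. Apply \eqref{eq:wrap} and rescale $\epsilon$.

Outside $\Sieve$ there are $O(1)$ rounds. A set of cost at most $3/\epsilon$ splits greedily into $O(1/\epsilon)$ feasible sets, so $|U|=O(k/\epsilon)$ whenever $\Dense$ is called.
\end{proof}

\subsection{Factor $2.11$ in Polynomial Time}
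We now maximize the concave relaxation
\[
\Lambda_f(x)=a_0+\sum_ea_ex_e-\sum_Ew_E\,(x(E)-1)_+ .
\]
It is linear in $f$. By \eqref{eq:arc}, an arc with $T\subseteq V$ contributes $\min\{x(T),1-x_v\}$, and an arc $(\top,v)$ contributes $1-x_v$. We first show how to round $\Lambda_f$, and then how to access it.

Let $\alpha=1/2.1091$ and
\[
h(p)=\min\{1-e^{-p},\ \alpha\,p\,e^{1-p}\},\qquad p\in[0,1].
\]
We apply $h$ to vectors coordinatewise. Since $h(p)\le p$, this does not increase the cost.

\begin{lemma}\label{lem:map}
$F(h(x))\ge\alpha\Lambda_f(x)$ for all $x\in[0,1]^V$.
\end{lemma}
\begin{proof}
We use two elementary facts, proved in Appendix~\ref{app:scalar}:
\begin{itemize}
\item[(i)] both $h$ and $\psi=-\ln(1-h)$ are concave and non-decreasing, and vanish at $0$;
\item[(ii)] $q/(1-e^{-q})+(1-q)e^q\le1/\alpha$ for $q\in(0,1]$.
\end{itemize}
We claim that
\begin{equation}\label{eq:scalar}
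h(q)\,(1-h(1-q))\ge\alpha q\qquad\text{for }q\in(0,1].
\end{equation}
If $h(q)=\alpha qe^{1-q}$, this follows from $1-h(1-q)\ge e^{-(1-q)}$. If $h(q)=1-e^{-q}$, it follows from $1-h(1-q)\ge1-\alpha(1-q)e^q$ and (ii).

It suffices to prove the lemma for one arc. For $(\top,v)$ it follows from $h(x_v)\le x_v$. For $T\subseteq V$, let $q=1-x_v$ and $a=\min\{x(T),q\}$, and assume $a>0$. By (i), $\psi(x_u)\ge\min\{1,x_u/a\}\,\psi(a)$ for every $u$. Hence $\sum_{u\in T}\psi(x_u)\ge\psi(a)$. So $R(h(x))$ hits $T$ with probability at least $h(a)\ge(a/q)h(q)$. Independently, it omits $v$ with probability $1-h(1-q)$. By \eqref{eq:scalar}, the product is at least $\alpha a$.
\end{proof}

The supergradients of $\Lambda_f$ at $x$ depend on which hyperedges have $x(E)>1$. The next lemma replaces this test by a random count that the oracle can evaluate. Let $s=\lceil16/\epsilon^5\rceil$, and let $x^\uparrow$ be the vector with coordinates $\min\{1,sx_e\}$.

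\begin{lemma}\label{lem:tangent}
For every $x\in[0,1-\epsilon]^V$ there is an affine function $\ell$, with gradient $\nabla(f,x)$, such that:
\begin{itemize}
\item[a)] $\ell(\one_S)\ge f(S)$ for all $S\subseteq V$;
\item[b)] $\ell(x)\le(1+\epsilon)\Lambda_f(x)$;
\item[c)] $\partial_eF(x^\uparrow)\le\nabla_e(f,x)\le f(e|\emptyset)$ for all $e$.
\end{itemize}
The gradient is linear in $f$. Each $\nabla_e(f,x)$ is the mean of a random variable that lies between two marginals of $f$ and is computed from $n^{O(s)}$ non-adaptive queries.
\end{lemma}
\begin{proof}
Independently for each $e$, round $sx_e$ up or down to an integer $N_e$ with mean $sx_e$. Then $\mathrm{Var}(N_e)\le sx_e$ and $N_e<s$. Put $N_\bot=0$, and define
\[
\ell_N(z)=a_0+\sum_ea_ez_e-\sum_{E:\ N(E)\ge s}w_E\,(z(E)-1),\qquad \ell=\E[\ell_N].
\]

\textbf{Proof of a).} We have $t_+\ge t$ and $t_+\ge0$. Hence $\ell_N(\one_S)\ge f(S)$ for every $N$.

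\textbf{Proof of b).} The construction is linear in $f$ and exact on affine functions. So we consider one arc with $T\subseteq V$. Let $y=x(T)$, $q=1-x_v\ge\epsilon$ and $\kappa=\Pr[N(T)+N_v\ge s]$. By \eqref{eq:arc}, the arc contributes
\[
y-\kappa(y+x_v-1)=(1-\kappa)y+\kappa q
\]
to $\ell(x)$. This also holds if $T\cup v$ is a singleton, since then $\kappa=0$. We bound the contribution by $(1+\epsilon)\min\{y,q\}$.

\emph{Case 1: $y\le q/(1+\epsilon)$.} The event defining $\kappa$ implies
$N(T)-sy\ge s(q-y)-1\ge s\epsilon^2/4$.
Chebyshev's inequality gives $\kappa\le16y/(s\epsilon^4)\le\epsilon y$. The contribution is at most $y+\kappa\le(1+\epsilon)y$.

\emph{Case 2: $y\ge(1+\epsilon)q$.} The complementary event implies
$sy-N(T)\ge s(y-q)-1\ge s\epsilon y/4$.
Hence $(1-\kappa)y\le16/(s\epsilon^2)\le\epsilon q$. The contribution is at most $(1+\epsilon)q$.

\emph{Case 3: otherwise.} Both $y$ and $q$ are at most $(1+\epsilon)\min\{y,q\}$.

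\textbf{Proof of c) and of the query bound.} Let $C=\{e:N_e\ge1\}$, which is distributed as $R(x^\uparrow)$. The slope of $\ell_N$ in coordinate $e$ is
\[
\sigma_e=a_e-\sum_{E\ni e,\ N(E)\ge s}w_E\le a_e=f(e|\emptyset).
\]
On the other hand, $f(e|C\setminus e)$ equals $a_e$ minus the weight of the hyperedges that contain $e$ and meet $C\setminus e$. Since $N_e<s$, every hyperedge $E\ni e$ with $N(E)\ge s$ is one of these. Therefore
\[
\sigma_e=f(e|C\setminus e)+\sum_{\substack{e\in A\subseteq C\cup e\\ |A|\ge2,\ N(A)<s}}W_{C\cup e}(A)\ \ge\ f(e|C\setminus e).
\]
Taking expectations proves c). Every $A$ in the sum has at most $s$ elements, so Lemma~\ref{lem:trace} computes $\sigma_e$ from $n^{O(s)}$ queries.
\end{proof}

$\Relax$ (Algorithm~\ref{alg:relax}) feeds these gradients to multiplicative weights. To finish in $O(\log n)$ rounds, it needs each coordinate of the gradient to be at most a constant times the cost, in absolute value. The first phase bounds the positive coordinates by conditioning on a cheap random set $R(y)$ and adjusting the costs. The second phase handles very negative coordinates by leaving them out for one iteration.

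Let $g(S)=\E[f(S\cup R(y))]$. This function is non-negative and coverage-type, and its multilinear extension is $G(z)=F(y\oplus z)$. By linearity, we sample $\nabla_e(g,x)$ by drawing $R(y)$ and applying Lemma~\ref{lem:tangent} to $f(\,\cdot\cup R(y))$.

\begin{algorithm}[h]
\KwIn{A normalized instance}
$(x,Z)\leftarrow\Sieve(10/\epsilon,\epsilon)$, \ $y\leftarrow x\oplus\epsilon^2\one_Z$\;
$\bar c(e)\leftarrow c(e)+\epsilon/n+\epsilon^3\,\hat g(e|\emptyset)_+$ for all $e$\;
$M\leftarrow1+15s/\epsilon^4$, \ $\lambda\leftarrow\epsilon/(8M^2)$, \ $\Delta\leftarrow\lceil(2\ln(2n)+1)/(\lambda\epsilon)\rceil$\;
$K\leftarrow\{z\in[0,1-\epsilon]^V:\bar c(z)\le1+8\epsilon\}$, \ $z^1\leftarrow\one_V/(2n)$\;
\For{$t=1$ \KwTo $\Delta$}{
 $H_t\leftarrow\{e:\widehat{\partial_eG}((z^t)^\uparrow)<-M\bar c(e)\}$\;
 $u^t\leftarrow z^t$ with the coordinates in $H_t$ set to $0$\;
 $r^t_e\leftarrow\widehat\nabla_e(g,u^t)$ for $e\notin H_t$, and $r^t_e\leftarrow0$ for $e\in H_t$\;
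 $z^{t+1}_e\leftarrow\min\{1-\epsilon,\ \theta\,z^t_e\exp(\lambda r^t_e/\bar c(e))\}$ for all $e$, with the largest $\theta\le1$ such that $z^{t+1}\in K$\;
}
\Return the best of the sets $\Round(y\oplus h(u^t))$, $t=1,\dots,\Delta$\;
\caption{$\Relax$}
\label{alg:relax}
\end{algorithm}

\begin{lemma}\label{lem:phase1}
After Line 2 we have $c(y)\le2\epsilon$, $g(O)\ge1-4\epsilon$, $\bar c(O)\le1+8\epsilon$ and $\bar c(V)\le n$. Also $g(e|\emptyset)\le\epsilon^{-3}\bar c(e)$ for all $e$.
\end{lemma}
\begin{proof}
If $c(x)\ge\epsilon$, Lemma~\ref{lem:sieve}a gives $F(x)\ge9$, contradicting \eqref{eq:plus}. So $c(x)<\epsilon$ and $c(Z)\le1/\epsilon$. Hence $c(y)\le2\epsilon$ and $\|y\|_\infty\le3\epsilon$. Lemma~\ref{lem:facts}a gives $g(O)\ge(1-3\epsilon)(1-\epsilon)\ge1-4\epsilon$.

We have $g(e|\emptyset)=(1-y_e)\partial_eF(y)$. Outside $Z$ we use Lemma~\ref{lem:sieve}b. Inside $Z$ we use $y_e\ge\epsilon^2$, Lemma~\ref{lem:facts}b and \eqref{eq:plus}. This gives
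\[
\sum_{e\in O}g(e|\emptyset)_+\le\frac{10}{\epsilon}+\epsilon+\frac{F^+(y)}{\epsilon^2}\le\frac6{\epsilon^2}.
\]
Thus $\bar c(O)\le1+\epsilon+\epsilon^3(6/\epsilon^2+\epsilon)\le1+8\epsilon$. Singletons are feasible, so $g(e|\emptyset)\le1$ and $\bar c(e)\le1$. The last claim holds because $g(e|\emptyset)\le\hat g(e|\emptyset)_++\epsilon/n$.
\end{proof}

\begin{lemma}\label{lem:iter}
In every iteration $t$ we have $|r^t_e|\le2M\bar c(e)$ for all $e$. Moreover, for $o=(1-\epsilon)\one_O$,
\[
\langle r^t,o-z^t\rangle\ge1-7\epsilon-(1+\epsilon)\Lambda_g(u^t).
\]
\end{lemma}
\begin{proof}
Let $e\notin H_t$. Estimation errors are at most $\epsilon/n\le\bar c(e)$, and $u^t\le z^t$. By Lemmas~\ref{lem:tangent}c and~\ref{lem:phase1},
\[
-(M+1)\bar c(e)\le\partial_eG((z^t)^\uparrow)\le\partial_eG((u^t)^\uparrow)\le\nabla_e(g,u^t)\le\epsilon^{-3}\bar c(e).
\]
This gives the first claim.

All iterates lie in $K$, including $z^1$ because $\bar c(V)\le n$. So $c((z^t)^\uparrow)\le2s$. By Lemma~\ref{lem:facts}c and \eqref{eq:plus},
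\[
(M-1)\,\bar c(H_t)\le\sum_e\big(\partial_eG((z^t)^\uparrow)\big)_-\le F^+(y\oplus(z^t)^\uparrow)\le15s .
\]
Hence $\bar c(H_t)\le\epsilon^4$. By submodularity and Lemma~\ref{lem:phase1},
\[
g(O\setminus H_t)\ge g(O)-\epsilon^{-3}\bar c(H_t)\ge1-5\epsilon .
\]
Let $\ell$ be the affine function of Lemma~\ref{lem:tangent} for $g$ at $u^t$. Since $r^t$ vanishes on $H_t$,
\[
\langle r^t,o-z^t\rangle\ge\ell\big((1-\epsilon)\one_{O\setminus H_t}\big)-\ell(u^t)-\epsilon ,
\]
where the last term covers the estimation errors. By Lemma~\ref{lem:tangent}a, the first term is at least $(1-\epsilon)g(O\setminus H_t)+\epsilon g(\emptyset)\ge1-6\epsilon$. Lemma~\ref{lem:tangent}b bounds $\ell(u^t)$.
\end{proof}

\begin{theorem}\label{thm:relax}
$\SMK$ with a non-negative coverage-type objective has a randomized polynomial-time algorithm with factor $2.11$ and adaptive complexity $O(\log n)$. The algorithm accesses the objective only through value queries.
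\end{theorem}
\begin{proof}
Each iteration takes two rounds, and $\Delta=O(\log n)$. With Lemmas~\ref{lem:sieve} and~\ref{lem:tangent}, this gives the bounds on rounds and time.

For the factor we use the standard mirror descent argument. Let
\[
D(p,z)=\sum_e\bar c(e)\big(p_e\ln(p_e/z_e)-p_e+z_e\big)\ge0,
\]
and let $\tilde z_e=z^t_e\exp(\lambda r^t_e/\bar c(e))$. By the KKT conditions, $z^{t+1}$ minimizes $D(\cdot,\tilde z)$ over $K$. The point $o=(1-\epsilon)\one_O$ lies in $K$, so the Pythagorean inequality for Bregman projections gives $D(o,z^{t+1})\le D(o,\tilde z)$. We have $e^a\le1+a+a^2$ for $|a|\le1$. With $|r^t_e|\le2M\bar c(e)$ and $\bar c(z^t)\le2$, this yields
\begin{align*}
D(o,z^{t+1})-D(o,z^t)&\le-\lambda\langle r^t,o-z^t\rangle+\lambda^2\sum_e z^t_e\frac{(r^t_e)^2}{\bar c(e)}\\
&\le-\lambda\langle r^t,o-z^t\rangle+\lambda\epsilon .
\end{align*}
Initially $D(o,z^1)\le2\ln(2n)+1$. Summing over the iterations shows that some $t$ has $\langle r^t,o-z^t\rangle\le2\epsilon$.

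For this $t$, Lemma~\ref{lem:iter} gives $\Lambda_g(u^t)\ge1-10\epsilon$. Lemma~\ref{lem:map}, applied to $g$, gives
\[
F(y\oplus h(u^t))=G(h(u^t))\ge\alpha(1-10\epsilon).
\]
This point has cost at most $1+10\epsilon$. By Lemma~\ref{lem:round}, the output has expected value at least $\alpha(1-22\epsilon)$. By \eqref{eq:wrap}, on a general instance $\E[f(S)]\ge\alpha(1-24\epsilon)\opt$. For $\epsilon=10^{-5}$ this exceeds $\opt/2.11$.
\end{proof}

\section{Applications}\label{sec:app}
We report no experiments. We verify that the three objectives evaluated in \cite{Tran24} are non-negative and coverage-type for all weights $w_{uv}\ge0$. Theorems~\ref{thm:dense}--\ref{thm:relax} therefore apply to them and to their non-negative combinations.

\paragraph{Revenue Maximization.}
Here $f(S)=\sum_{v\notin S}\big(\sum_{u\in S}w_{uv}\big)^{1/2}$. Let $T_{v,t}$ contain each $u\ne v$ independently with probability $1-e^{-tw_{uv}}$. The identity $\sqrt a=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-ta})\,t^{-3/2}dt$ gives
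\[
f(S)=\frac1{2\sqrt\pi}\sum_v\one[v\notin S]\int_0^\infty\Pr[S\cap T_{v,t}\ne\emptyset]\;t^{-3/2}\,dt .
\]
This is a non-negative combination of arcs. The weights are finite because $\Pr[T_{v,t}\ne\emptyset]\le\min\{1,t\sum_uw_{uv}\}$. Their number can be exponential in the degree of $v$.

\paragraph{Maximum Weighted Cut.}
An edge $uv$ contributes $w_{uv}(\phi_{\{u\},v}+\phi_{\{v\},u})$.

\paragraph{Image Summarization.}
Here $f(S)=\sum_u\big(\max_{v\in S}w_{uv}-\frac1n\sum_{v\in S}w_{uv}\big)$, and every summand is non-negative. The subtracted part is modular. The first part is a coverage function, since
$\max_{v\in S}w_{uv}=\int_0^\infty\one[S\cap\{v:w_{uv}>t\}\ne\emptyset]\,dt$.

\section{Conclusions}
For non-negative coverage-type objectives, $O(\log n)$ rounds suffice to reach factors that no polynomial-query algorithm can reach for general submodular functions. We obtained $2.11$ in polynomial time, and $2+\epsilon$ with computation exponential in $k$. Three questions remain open. Is $2+\epsilon$ attainable in polynomial time? Can polynomially many queries give a factor below $2$ when the budget is a small fraction of the total cost? Can the barrier be passed with nearly linear query complexity?

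\appendix
\section*{Appendix}
\section{$\Sieve$ Algorithm}\label{app:sieve}

\begin{algorithm}[h]
\KwIn{A normalized instance, $\tau>0$, $b\in(0,1]$}
$x\leftarrow0$, \ $Z\leftarrow V$, \ $\zeta\leftarrow\epsilon/n$\;
\While{$c(Z)>1/\epsilon$ and $c(x)<b$}{
 $J\leftarrow\min\{j\in\mathbb N:c(x+j\zeta\one_Z)\ge b\}$\;
 In one round, for $j=0,\dots,J$: \ $Z_j\leftarrow\{e\in Z:\widehat{\partial_eF}(x+j\zeta\one_Z)\ge\tau c(e)\}$\;
 $j^*\leftarrow$ the least $j$ with $c(Z_j)\le(1-\epsilon)c(Z)$ or $j=J$\;
 $x\leftarrow x+j^*\zeta\one_Z$, \ $Z\leftarrow Z_{j^*}$\;
}
\Return $(x,Z)$\;
\caption{$\Sieve(\tau,b)$}
\end{algorithm}

\subsection{Proof of Lemma~\ref{lem:sieve}}
Every iteration but the last multiplies $c(Z)$ by at most $1-\epsilon$. Initially $c(Z)\le n$, so there are $O(\epsilon^{-1}\log n)$ iterations. Inside the loop $\zeta c(Z)>1/n$, so $J\le n$. Part c) is the stopping rule. Part b) holds when $e$ is removed, and stays true because $x$ only increases.

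For a), view the run as a sequence of steps $p\to p+\zeta\one_Z$. Each step adds a cost greater than $1/n$ and at most $\epsilon$, and starts at a cost below $b\le1$. So there are at most $n$ steps, $\|x\|_\infty\le2\epsilon$, and $c(x)\le b+\epsilon$. The same count applies to every queried point.

Consider one step and one arc with $T\subseteq V$. Let $\sigma=\sum_{u\in T\cap Z}\zeta/(1-p_u)\le2\epsilon$. The probability of hitting $T$ increases by
\[
\prod_{u\in T}(1-p_u)\Big(1-\prod_{u\in T\cap Z}\Big(1-\frac{\zeta}{1-p_u}\Big)\Big)\ge\prod_{u\in T}(1-p_u)\Big(\sigma-\frac{\sigma^2}2\Big).
\]
Since $\sigma-\sigma^2/2\ge(1-\epsilon)\sigma$, the value $F^+$ increases by at least $(1-\epsilon)\zeta\sum_{e\in Z}\partial_eF^+(p)$.

The step starts at an index $j<j^*$, so $c(Z_j)>(1-\epsilon)c(Z)$. By Lemma~\ref{lem:facts}b,
\[
\sum_{e\in Z}\partial_eF^+(p)\ge\sum_{e\in Z_j}\partial_eF(p)\ge(1-\epsilon)\tau c(Z)-\epsilon .
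\]
Summing over the steps gives $F^+(x)\ge(1-\epsilon)^2\tau c(x)-\epsilon^2$. Finally, $F(x)\ge(1-2\epsilon)F^+(x)$ by Lemma~\ref{lem:facts}a. \qed

\section{Missing Proofs}
\subsection{Proof of Lemma~\ref{lem:arcs}}
Write $f(S)=\sum_Ew'_E\one[S\text{ hits }E]-\sum_{e\in S}d_e$ with $w'_E\ge0$ and $d_e\ge0$. To do so, turn each positive modular coefficient into a singleton hyperedge, and give $\top$ the weight $f(\emptyset)$.

Form a bipartite graph that joins each element to $\top$ and to the hyperedges containing it. Give the element $e$ demand $d_e$ and the node $E$ capacity $w'_E$. The inequalities $f(S)\ge0$ are Hall's conditions. So there is a flow $\omega(E,v)\ge0$ that meets all demands within the capacities. Then
\begin{align*}
f(S)={}&\sum_{E,v}\omega(E,v)\big(\one[S\text{ hits }E]-\one[v\in S]\big)\\
&+\sum_E\Big(w'_E-\sum_v\omega(E,v)\Big)\one[S\text{ hits }E].
\end{align*}
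The bracket in the first sum is $\phi_{\top,v}$ if $E=\top$, is zero if $E=\{v\}$, and is $\phi_{E\setminus v,v}$ otherwise. The indicator in the second sum is $\phi_{E,\bot}$. \qed

\subsection{Proof of Lemma~\ref{lem:facts}}
Let $\pi_T(x)=\Pr[R(x)\text{ hits }T]$. Then $F(x)=\sum\omega_{T,v}(1-x_v)\pi_T(x)$. Part a) holds for each arc, because $\pi_T$ is non-decreasing and $1-(x\oplus y)_v=(1-x_v)(1-y_v)$. Next,
\[
\partial_eF(x)=\sum_{T,v}\omega_{T,v}(1-x_v)\,\partial_e\pi_T(x)-\sum_{T}\omega_{T,e}\,\pi_T(x).
\]
The first sum lies between $0$ and $\partial_eF^+(x)$. The second is non-negative, and its total over $e$ is at most $F^+(x)$. This proves c) and the first claim of b). For $T\subseteq V$, the sum $\sum_ex_e\partial_e\pi_T(x)$ is the probability that $|R(x)\cap T|=1$, which is at most $\pi_T(x)$. For $T=\top$ it is zero. This proves the second claim of b). \qed

\subsection{Proof of Lemma~\ref{lem:light}}
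Let $m=\lceil1/(\epsilon\delta)\rceil$. If $|O|\le m$, take $P=O$. Otherwise choose $m$ elements of $O$ greedily by marginal gain, and call the set $P$. For $e\in O\setminus P$, the gain $f(e|P)$ is at most each of the $m$ greedy gains. Hence $f(e|P)\le\opt/m$.

Let $D$ be the set of elements of $O\setminus P$ with cost above $\delta B_P$. Then $|D|\le1/\delta$. By submodularity,
$f(O\setminus D)\ge f(O)-|D|\,\opt/m\ge(1-\epsilon)\opt$.
The set $O\setminus(P\cup D)$ is feasible for the residual instance and has this value there. \qed

\subsection{Proof of Lemma~\ref{lem:round}}
Let $z'=(1-\epsilon)z/\max\{1,c(z)\}$ and $R=R(z')$. The cost $c(R)$ has mean at most $1-\epsilon$ and variance at most $\delta$. By Chebyshev's inequality,
\[
\Pr[c(R)>1-\delta]\le\frac{\delta}{(\epsilon-\delta)^2}\le\epsilon .
\]
Fix an arc $(T,v)$. If $T\subseteq V$, order $T$ and split the event $\phi_{T,v}(R)=1$ according to the first element of $T$ that lies in $R$. If $T=\top$, do not split it. Each part fixes some coordinates, at most one of them to $1$, and leaves the others independent. Conditioned on a part, $R$ is therefore infeasible with probability at most $\epsilon$. Summing over the arcs gives $\E[f(\Round(z))]\ge(1-\epsilon)F(z')$. The first claim follows from $F(\theta z)\ge\theta F(z)$.

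For \eqref{eq:plus}, concavity and Lemma~\ref{lem:facts}a give $F^+(z)\le2F^+(z/2)\le4F(z/2)$. The first claim gives $F(z/2)\le(1-\epsilon)^{-2}\max\{1,c(z)\}\,\opt$. \qed

\subsection{Facts (i) and (ii) in Lemma~\ref{lem:map}}\label{app:scalar}
\textbf{Proof of (i).} Let $r(p)=\alpha pe^{1-p}$. Then $r'=\alpha e^{1-p}(1-p)\ge0$ and $r''=-\alpha e^{1-p}(2-p)\le0$. So $h$ is the minimum of two concave non-decreasing functions.

We have $\psi=\min\{p,-\ln(1-r)\}$. The second function is concave where $r''(1-r)+(r')^2\le0$. Since $(1-p)^2+p(2-p)=1$, this condition simplifies to $\alpha e^{1-p}\le2-p$. It holds because $\alpha\le1/2$ and $e^u\le2(1+u)$ for $u\in[0,1]$.

\textbf{Proof of (ii).} From $u\coth u\le1+u^2/3$ we get
\[
\frac q{1-e^{-q}}=\frac q2+\frac q2\coth\frac q2\le1+\frac q2+\frac{q^2}{12}.
\]
Also $(1-q)e^q=1-\sum_{j\ge2}(j-1)q^j/j!\le1-q^2/2-q^3/3-q^4/8$. So the left side of (ii) is at most
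\[
Q(q)=2+\frac q2-\frac{5q^2}{12}-\frac{q^3}3-\frac{q^4}8 .
\]
We have $Q(0.38)<2.10894$, $0<Q'(0.38)<0.0115$, and $Q''\le-5/6$ on $[0,1]$. Therefore $Q(q)\le2.10894+\frac35(0.0115)^2<2.1091$ on $[0,1]$. \qed

\end{document}
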